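# Sharp Hausdorff Dimension Bounds for Solution Sets of Pinched Strongly Pseudomonotone Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upadhyay, Sain and Stancu-Minasian obtain uniqueness for weak vector variational–hemivariational inequalities from a strong pseudomonotonicity condition on every *pair* of components. We show that if the condition is imposed only on each component separately, the solution set can have arbitrarily large Hausdorff dimension. Two components suffice when the dimension of the space is allowed to grow. To measure this effect, we introduce $\kappa$-pinched operators. For the gradient of a smooth strongly convex function, $\kappa$ can be taken to be the usual condition number. For continuous single-valued $\kappa$-pinched operators on compact convex subsets of Euclidean spaces, we determine the supremum of the dimension of the solution set. With two components and $\kappa>1$, it is exactly
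$$\pi\Big/\arccos\frac{\kappa-1}{\kappa+1}.$$
With $p\ge2$ components and $\kappa\ge1$, it is $p+\sqrt{p\kappa}$ up to absolute constant factors.

**Keywords:** vector variational–hemivariational inequalities; strong pseudomonotonicity; nonuniqueness; Hausdorff dimension; condition number

**MSC:** 47J20; 47H05; 28A78

## 1. Introduction

A weak vector variational inequality usually has many solutions, since its components can be weighted in many ways. For $p$ strongly monotone components, Lee, Kim, Lee and Yen [2] studied the solution set through these weights. In that case it is a Lipschitz image of a simplex, so its dimension is at most $p-1$. Zhong, Wang and Fan [3] proved connectedness when all weighted sums of the components are pseudomonotone. Hieu [4] estimated the number of connected components for monotone affine problems.

Recently, Upadhyay, Sain and Stancu-Minasian [1] considered generalized Stampacchia mixed weak vector variational–hemivariational inequalities (in short, GSMWVVHIs). Their Theorem 5 asserts that the solution is unique. Its hypothesis (i) is a strong pseudomonotonicity implication from component $j$ to component $i$, required for all pairs $(i,j)$. The cases $i=j$ express strong pseudomonotonicity of each component. The cases $i\ne j$ are much more restrictive, because in the basic setting they force the operators to be parallel (Remark 2).

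It is therefore natural to ask how large the solution set can be when only the cases $i=j$ are kept. The monotone theory suggests dimension $p-1$. We show that no bound in terms of $p$ exists, and we identify a parameter that does control the dimension.

Let $D_p(\kappa)$ be the supremum of the Hausdorff dimension of the solution set, over all problems with $p$ continuous single-valued $\kappa$-pinched operators on a compact convex subset of some $\mathbb R^n$ (Definitions 1 and 2). Our contributions are the following.

(a) For every $\kappa>1$,
$$D_2(\kappa)=\frac{\pi}{\theta_\kappa},\qquad \theta_\kappa:=\arccos\frac{\kappa-1}{\kappa+1}.$$
Thus $D_2(\kappa)\to2$ as $\kappa\downarrow1$, $D_2(3)=3$, and $D_2(\kappa)\sim\frac\pi2\sqrt\kappa$ as $\kappa\to\infty$.

(b) There are absolute constants $c,C>0$ such that, for all $p\ge2$ and $\kappa\ge1$,
$$c\,(p+\sqrt{p\kappa})\le D_p(\kappa)\le C\,(p+\sqrt{p\kappa}).$$

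(c) The examples satisfy every assumption of [1, Theorem 5] except the cases $i\neq j$ of hypothesis (i).

The closest earlier phenomenon known to us comes from sub-Riemannian geometry. Antonelli and Young [5] showed that curves satisfying a vertical cone condition in the first Heisenberg group can have intrinsic dimension greater than $2$. Our self-similar construction uses Heisenberg translations and dilations, although the dimension we compute is Euclidean.

We also use the screw lines of von Neumann and Schoenberg [6]. The ball inclusion in Lemma 1 is the type of interpolation condition that Luner and Grimmer [7] use for a single convex set, following the work of Taylor, Hendrickx and Glineur [8] on functions. Here it is applied to nested families of sets. Lemma 3 is related to the bounds of Forster et al. [9] on the margin with which all initial segments of a sequence can be separated from their complements.

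Section 2 contains the definitions. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 applies them to GSMWVVHIs, and Section 6 lists open questions.

## 2. Notations and Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball and $\dim$ for Hausdorff dimension. A set is $\varepsilon$-separated if its points are at mutual distance at least $\varepsilon$. If the $\varepsilon$-separated subsets of $X$ have $O(\varepsilon^{-s})$ points as $\varepsilon\to0$, then $\dim X\le s$. The dimension of a countable union is the supremum of the dimensions.

The following assumptions are in force throughout.

**(B1)** $S\subset\mathbb R^n$ is nonempty, compact and convex.

**(B2)** $A_1,\dots,A_p:S\to\mathbb R^n$ are continuous.

The solution set of the weak vector variational inequality is the compact set
$$\Sigma:=\Big\{z\in S:\ \max_j\langle A_j(z),y-z\rangle\ge0\ \text{ for all }y\in S\Big\}.$$
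By separation, $z\in\Sigma$ if and only if there are $\lambda_j\ge0$, not all zero, such that
$$\Big\langle\sum_j\lambda_jA_j(z),\,y-z\Big\rangle\ge0\quad\text{for all }y\in S.\tag{1}$$

**Definition 1.** Let $A:S\to\mathbb R^n$ and $0<\alpha\le L$.

(i) $A$ is *strongly pseudomonotone* with modulus $\alpha$ if, for all $z,y\in S$,
$$\langle A(z),y-z\rangle\ge0\ \Longrightarrow\ \langle A(y),z-y\rangle\le-\alpha|z-y|^2.$$

(ii) $A$ is *$(\alpha,L)$-pinched* if, for all $z,y\in S$ and $x\in\mathbb R^n$,
$$\langle A(z),y-z\rangle\ge0\ \text{ and }\ \langle A(z),x-z\rangle\le-L|x-z|^2\ \Longrightarrow\ \langle A(y),x-y\rangle\le-\alpha|x-y|^2.$$

(iii) $A$ is *$\kappa$-pinched* if it is $(\alpha,\kappa\alpha)$-pinched for some $\alpha>0$.

Taking $x=z$ shows that pinched operators are strongly pseudomonotone. Formally, (i) is the case $L=\infty$ of (ii).

**Example 1.** (a) If $f$ is $2\alpha$-strongly convex on $\mathbb R^n$ with a $2L$-Lipschitz gradient, then $\nabla f$ is $(\alpha,L)$-pinched. Indeed, the premises give $f(x)\le f(z)\le f(y)$, and strong convexity at $y$ gives the conclusion.

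(b) Every $\mu$-strongly monotone, $\Lambda$-Lipschitz operator is pinched. With $L=(\Lambda^2+\mu^2)/(2\mu)$, the premises give
$$\langle A(y),x-y\rangle\le-L|x-z|^2+\Lambda|y-z||x-z|-\mu|y-z|^2\le-\tfrac\mu4|x-y|^2.$$

**Definition 2.** $D_p(\kappa)$ is the supremum of $\dim\Sigma$ over all $n$ and all data satisfying (B1) and (B2) in which each $A_j$ is $\kappa$-pinched.

The next lemma gives the geometric form of pinching.

**Lemma 1.** *Let $0<r<R$, let $\nu,\nu'$ be unit vectors, and put $d=z'-z$.*

*(i) The inclusion*
$$B(z-r\nu,r)\subset B(z'-R\nu',R)\tag{2}$$
*is equivalent to*
$$2R\langle\nu',d\rangle-2r\langle\nu,d\rangle\ge|d|^2+rR|\nu'-\nu|^2.\tag{3}$$

*(ii) Let $A$ be $(\alpha,L)$-pinched. Suppose that $\langle A(z),d\rangle\ge0$, $|A(z)|\ge2Lr$ and $0<|A(z')|\le2\alpha R$. Then (2) holds for $\nu=A(z)/|A(z)|$ and $\nu'=A(z')/|A(z')|$.*

*(iii) A unit vector field $\nu(\cdot)$ is $(R/r)$-pinched if (2) holds for $\nu=\nu(z)$ and $\nu'=\nu(z')$ whenever $\langle\nu(z),d\rangle\ge0$.*

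**Proof.** Inclusion (2) means $|d-R\nu'+r\nu|\le R-r$, and squaring gives (3). Parts (ii) and (iii) follow from the identity
$$\{x:\langle a,x-z\rangle\le-L|x-z|^2\}=B\Big(z-\frac a{2L},\frac{|a|}{2L}\Big),$$
together with the fact that $B(z-r\nu,r)$ increases with $r$. $\square$

**Remark 1.** Consider the outer unit normal field of a nested family of smooth convex bodies whose radii of curvature lie in $[r,R]$. By Blaschke's rolling theorem and Lemma 1(iii), it is $(R/r)$-pinched. So $\kappa$ measures the shape of the level sets, regardless of their spacing.

For $0<\beta<1$ and $c_\beta=\Gamma(1-\beta)/\beta$, we use the classical, absolutely convergent integrals
$$\int_0^\infty\frac{1-\cos u}{u^{1+\beta}}\,du=c_\beta\cos\frac{\pi\beta}2,\qquad\int_0^\infty\frac{\sin u}{u^{1+\beta}}\,du=c_\beta\sin\frac{\pi\beta}2.\tag{4}$$
We also note that $\tan\theta_\kappa=2/(\sqrt\kappa-1/\sqrt\kappa)$ for $\kappa>1$.

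## 3. Upper Bounds for the Dimension of the Solution Set

We first order the solutions of a problem with two components. Deducing transitivity from connectedness is an argument of Eilenberg [10].

**Lemma 2.** *Let $p=2$ and let $A_1,A_2$ be strongly pseudomonotone. For distinct $z,z'\in\Sigma$, write $z\prec z'$ if $\langle A_1(z),z'-z\rangle\ge0$. Then $\prec$ is a linear order, and $z\prec z'$ implies $\langle A_2(z'),z-z'\rangle\ge0$.*

**Proof.** If $z\prec z'$, then $\langle A_1(z'),z-z'\rangle<0$. Since $z'\in\Sigma$, we get $\langle A_2(z'),z-z'\rangle\ge0$, and hence $\langle A_2(z),z'-z\rangle<0$. If $z\not\prec z'$, then $\langle A_2(z),z'-z\rangle\ge0$, and the symmetric argument gives $z'\prec z$. So exactly one of $z\prec z'$ and $z'\prec z$ holds. Moreover, $\Sigma\setminus\{z\}$ is the disjoint union of the relatively open sets
$$\{z':z'\prec z\}=\{z'\in\Sigma:\langle A_1(z),z'-z\rangle<0\},$$
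$$\{z':z\prec z'\}=\{z'\in\Sigma:\langle A_2(z),z'-z\rangle<0\}.$$

Next we show that $\Sigma$ is connected. Otherwise it splits into two nonempty compact parts, and there is a continuous $h:S\to S$ that maps each part to a point of the other. Let $\Delta$ be the unit simplex in $\mathbb R^2$. Kakutani's theorem gives $(z,\lambda)\in S\times\Delta$ such that

- $z$ minimizes $\langle\sum_j\lambda_jA_j(z),\cdot\rangle$ over $S$;
- $\lambda$ minimizes $\lambda'\mapsto\sum_j\lambda'_j\langle A_j(z),h(z)-z\rangle$ over $\Delta$.

Then $z\in\Sigma$ and $\langle A_j(z),h(z)-z\rangle\ge0$ for both $j$. As $h(z)\ne z$, it follows that $\langle A_j(h(z)),z-h(z)\rangle<0$ for both $j$. This contradicts $h(z)\in\Sigma$.

If a connected space with one point removed is a disjoint union of two open sets, each of them together with that point is connected. Hence $\Sigma_y=\{y\}\cup\{z':y\prec z'\}$ is connected. If $z\prec y$, then $\Sigma_y$ avoids $z$ and meets $\{z':z\prec z'\}$, so it lies in that set. This is transitivity. $\square$

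The following Fourier estimate produces the exact exponent.

**Lemma 3.** *Let $0<\beta<1$ and $\tau>\tan(\pi\beta/2)$. Let $x_i,b_i\in\mathbb R^n$ $(1\le i\le N)$ have norms at most $M$. Suppose that, for all $i<k$,*
$$|x_k-x_i|\ge\varepsilon,\qquad\langle b_i+b_k,x_k-x_i\rangle\ge\frac\tau2\big(|x_k-x_i|^2+|b_k-b_i|^2\big).$$
*Then $N\le3+C\varepsilon^{-2/\beta}$, where $C$ depends only on $\beta,\tau,M$.*

**Proof.** Let $x(t)=x_i$ and $b(t)=b_i$ on $((i-1)/N,i/N]$, and let both functions vanish outside $(0,1]$. For $u>0$, put
$$V(u)=\int_{\mathbb R}\big(|x(t+u)-x(t)|^2+|b(t+u)-b(t)|^2\big)\,dt,$$
$$G(u)=\int_{\mathbb R}\langle b(t)+b(t+u),x(t+u)-x(t)\rangle\,dt=\int_{\mathbb R}\langle b(t),x(t+u)-x(t-u)\rangle\,dt.$$
The set of $t$ for which exactly one of $t,t+u$ lies in $(0,1]$ has measure at most $2\min(u,1)$. The hypothesis therefore gives
$$G(u)\ge\tfrac\tau2V(u)-C\min(u,1).\tag{5}$$

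Use the unitary Fourier transform, and let $e=|\hat x|^2+|\hat b|^2$. Since $x$ and $b$ are step functions, $\int|\xi|^\beta e(\xi)\,d\xi<\infty$. By Plancherel's theorem,
$$V(u)=2\int(1-\cos\xi u)\,e(\xi)\,d\xi,\qquad G(u)=\int\sin(\xi u)\,g(\xi)\,d\xi,$$
where $g$ is real and $|g|\le2|\hat x||\hat b|\le e$. By (4) and Fubini's theorem, $J:=\int_0^\infty V(u)u^{-1-\beta}du$ is finite and
$$\int_0^\infty G(u)u^{-1-\beta}\,du\le\tfrac12\tan(\pi\beta/2)\,J.$$
Together with (5), this gives $(\tau-\tan(\pi\beta/2))J\le C$.

If $N\ge4$, then $V(u)\ge\varepsilon^2/2$ for $1/N\le u\le2/N$. Hence $J\ge c\,\varepsilon^2N^\beta$, and the bound follows. $\square$

**Theorem 1.** *For $\kappa>1$, $D_2(\kappa)\le\pi/\theta_\kappa$.*

**Proof.** Let $A_j$ be $(\alpha_j,\kappa\alpha_j)$-pinched. The scalar variational inequality of each $A_j$ has at most one solution, and we discard these points. At every remaining $z\in\Sigma$, the vectors $\nu_j(z)=A_j(z)/|A_j(z)|$ are defined. By (1), there is $\varrho(z)\in(0,\infty)$ with
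$$\langle\nu_1(z)+\varrho(z)\nu_2(z),y-z\rangle\ge0\quad(y\in S).\tag{6}$$

Fix $\eta>0$. The remaining points form countably many sets $\Sigma'$, on each of which
$$M_j\le|A_j|\le(1+\eta)M_j,\qquad\ell_2\le\varrho\le(1+\eta)\ell_2$$
for some positive constants $M_1,M_2,\ell_2$. Fix one such set and put
$$\ell_1=1,\quad r_j=\frac{M_j}{2\kappa\alpha_j},\quad R_j=\frac{(1+\eta)M_j}{2\alpha_j},\quad s_j=\sqrt{r_jR_j},\quad K=\sqrt{(1+\eta)\kappa}.$$

For $z\prec z'$ in $\Sigma'$ and $d=z'-z$, define
$$u_1=\langle\nu_1(z),d\rangle,\quad v_1=\langle\nu_1(z'),d\rangle,\quad u_2=-\langle\nu_2(z'),d\rangle,\quad v_2=-\langle\nu_2(z),d\rangle.$$
By Lemma 2, $u_1,u_2\ge0$. Apply Lemma 1 to $A_1$ at $(z,z')$ and to $A_2$ at $(z',z)$, and divide by $s_j$:
$$2\big(Kv_j-u_j/K\big)\ge|d|^2/s_j+s_j|\nu_j(z')-\nu_j(z)|^2.\tag{7}$$
In particular $v_j\ge0$.

By (6), $u_1\ge\varrho(z)v_2$ and $\varrho(z')u_2\ge v_1$. So the sums $u=\sum_j\ell_ju_j$ and $v=\sum_j\ell_jv_j$ satisfy $v\le(1+\eta)u$. It follows that
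$$Kv-u/K\le\frac{u+v}{\tau_\eta},\qquad\tau_\eta:=\frac{2+\eta}{(1+\eta)K-1/K}.\tag{8}$$

Put $\sigma=\sum_j\ell_j/s_j$ and $b=(\ell_1\nu_1-\ell_2\nu_2)/\sigma$. Then $u+v=\sigma\langle b(z)+b(z'),d\rangle$. By the Cauchy–Schwarz inequality,
$$\sum_j\ell_js_j|\nu_j(z')-\nu_j(z)|^2\ge\sigma|b(z')-b(z)|^2.$$
Multiplying (7) by $\ell_j$, summing, and using (8), we obtain
$$\langle b(z)+b(z'),d\rangle\ge\frac{\tau_\eta}2\big(|d|^2+|b(z')-b(z)|^2\big).$$

Thus Lemma 3 applies to each $\varepsilon$-separated subset of $\Sigma'$, listed in the order $\prec$. It yields $\dim\Sigma\le2/\beta$ whenever $\beta\in(0,1)$ and $\tan(\pi\beta/2)<\tau_\eta$. Since $\tau_\eta\to\tan\theta_\kappa$ as $\eta\to0$, the theorem follows. $\square$

For more components no linear order is available. We use instead a Gaussian weight of maximal mass.

**Theorem 2.** *There is an absolute constant $C$ such that $D_p(\kappa)\le C(p+\sqrt{p\kappa})$ for all $p\ge2$ and $\kappa\ge1$.*

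**Proof.** Let $A_j$ be $(\alpha_j,\kappa\alpha_j)$-pinched.

**Step 1: localization.** Each $A_j$ has at most one zero. Discard these points and put $\nu_j=A_j/|A_j|$. For each remaining solution $z$, choose multipliers $\lambda_j(z)$ satisfying (1) with $\nu_j$ in place of $A_j$. By a countable decomposition, it suffices to treat a set $\Sigma'$ with two properties:

- $\Sigma'$ lies in a compact convex set $S'\subset S$ on which $0<M_j\le|A_j|\le2M_j$;
- the set $J=\{j:\lambda_j(z)>0\}$ is constant on $\Sigma'$, and $\ell_j\le\lambda_j(z)\le2\ell_j$ for $j\in J$, with constants $\ell_j>0$.

From now on $j$ ranges over $J$. Put $R_j=M_j/\alpha_j$ and $r_j=R_j/(2\kappa)$. If $y,z\in S'$ and $\langle\nu_j(y),z-y\rangle\ge0$, Lemma 1 gives
$$\langle\nu_j(z),z-y\rangle\ge\frac{|z-y|^2}{2R_j}+\frac{r_j}2|\nu_j(z)-\nu_j(y)|^2.\tag{9}$$

**Step 2: a maximizing weight.** Let $E\subset\Sigma'$ be nonempty and $\varepsilon$-separated, with $\varepsilon<1$. For $t\ge1$, put $a=t\sum_j\ell_j/R_j$ and $b_j=t\ell_jr_j$. For parameters $m,\beta_j\in\mathbb R^n$ and $\gamma_j\in\mathbb R$, define
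$$U(z)=a|z-m|^2+\sum_j\Big(b_j|\nu_j(z)-\beta_j|^2+ab_j\big(\langle\beta_j,z\rangle-\gamma_j\big)^2\Big).$$
Let $Q(t)$ be the maximum of $\sum_{z\in E}e^{-U(z)}$ over the parameters. It is attained, because the sum tends to zero as the parameters tend to infinity.

Fix a maximizer, and let $Z$ take the value $z\in E$ with probability $e^{-U(z)}/Q(t)$. If $U'$ corresponds to any other parameters, then
$$\mathbb E\,e^{U(Z)-U'(Z)}\le1.\tag{10}$$
Put $W_j=\langle\beta_j,Z\rangle-\gamma_j$. Shifting $m$ or $\gamma_j$ in (10) gives, for all $h\in\mathbb R^n$ and $\zeta\in\mathbb R$,
$$\mathbb E\,e^{\langle h,Z-m\rangle}\le e^{|h|^2/(4a)},\qquad\mathbb E\,e^{\zeta W_j}\le e^{\zeta^2/(4ab_j)}.\tag{11}$$
Hence $m=\mathbb EZ\in S'$, $W_j=\langle\beta_j,Z-m\rangle$ and $ab_j\,\mathbb EW_j^2\le1/2$.

Fix $s\ge1$ and a unit vector $e$. Shift $\beta_j$ by $h=\sqrt{s/b_j}\,e$ and $\gamma_j$ by $\langle h,m\rangle$. Then
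$$U(Z)-U'(Z)=2b_j\langle h,\nu_j(Z)-\beta_j\rangle-s-ab_j\big(2W_j\langle h,Z-m\rangle+\langle h,Z-m\rangle^2\big).$$
By (10), (11) and Markov's inequality, with probability at least $1-5e^{-s}$ we have
$$U(Z)-U'(Z)\le s,\qquad|\langle e,Z-m\rangle|\le\sqrt{s/a},\qquad|W_j|\le\sqrt{s/(ab_j)}.$$
On this event, $2\sqrt{sb_j}\,\langle e,\nu_j(Z)-\beta_j\rangle\le2s+2s^{3/2}+s^2$. Therefore
$$\mathbb P\big(\langle e,\nu_j(Z)-\beta_j\rangle>3s^{3/2}/\sqrt{b_j}\big)\le5e^{-s}.\tag{12}$$

**Step 3: a bound for $\mathbb EU(Z)$.** Consider the compact convex set
$$C_s=\{\mathbb E[w(Z)Z]:\ 0\le w\le e^s,\ \mathbb Ew(Z)=1\}\subset S',$$
which is a zonoid trimmed region in the sense of [11]. Jensen's inequality and (11) show that every $y\in C_s$ satisfies
$$|y-m|\le\sqrt{s/a},\qquad|\langle\beta_j,y-m\rangle|\le\sqrt{s/(ab_j)}.\tag{13}$$

Fix $j$. By Brouwer's theorem, there is $y\in C_s$ with $\langle\nu_j(y),y'-y\rangle\ge0$ for all $y'\in C_s$. The event $\{\langle\nu_j(y),Z-y\rangle<0\}$ has probability less than $e^{-s}$. Otherwise the conditional mean of $Z$ on this event would lie in $C_s$ and violate the inequality.

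Apply (12) in the directions of $m-y$ and $\nu_j(y)-\beta_j$, choosing any direction if the vector is zero. Using (13), we find that with probability at least $1-11e^{-s}$, inequality (9) holds for $z=Z$ and
$$\langle\nu_j(Z),m-y\rangle\le\frac{4s^2}{\sqrt{ab_j}},\qquad|\nu_j(Z)-\nu_j(y)|^2\ge|\nu_j(Z)-\beta_j|^2-\frac{9s^3}{b_j}.$$
Also, $|Z-y|^2\ge\frac12|Z-m|^2-s/a$. Define
$$X_j=\langle\nu_j(Z),m-Z\rangle+\frac{|Z-m|^2}{4R_j}+\frac{r_j}2|\nu_j(Z)-\beta_j|^2,\qquad\delta_j=\frac1{\sqrt{ab_j}}+\frac1{aR_j}+\frac{r_j}{b_j}.$$
These estimates give $\mathbb P(X_j>5s^3\delta_j)\le11e^{-s}$ for all $s\ge1$. Hence $\mathbb EX_j^+\le C\delta_j$.

Multiply $X_j$ by $t\lambda_j(Z)$ and sum over $j$. The linear terms have a nonnegative sum by (1), so
$$\mathbb E\Big[a|Z-m|^2+\sum_jb_j|\nu_j(Z)-\beta_j|^2\Big]\le Ct\sum_j\ell_j\delta_j.$$
By the choice of $a$ and $b_j$ and the Cauchy–Schwarz inequality,
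$$t\sum_j\ell_j\delta_j=\frac{\sum_j\sqrt{\ell_j/r_j}}{\sqrt{\sum_j\ell_j/R_j}}+1+|J|\le\sqrt{2p\kappa}+1+p.$$
Adding the terms $ab_j\mathbb EW_j^2\le1/2$, we obtain $\mathbb EU(Z)\le H:=C(p+\sqrt{p\kappa})$ with $C$ absolute.

**Step 4: counting.** Replacing $t$ by $2t$ with the same parameters multiplies $U$ by at most $4$. By Jensen's inequality,
$$Q(2t)\ge Q(t)\,\mathbb E\,e^{-3U(Z)}\ge e^{-3H}Q(t).$$
Taking $m\in S$, $\beta_j=0$ and $\gamma_j=0$ shows that $Q(1)\ge c'|E|$. For $t\ge\varepsilon^{-2}$, a volume packing bound in $\mathbb R^n$ gives
$$Q(t)\le\sup_m\sum_{z\in E}e^{-a|z-m|^2}\le C'.$$
Here $c',C'>0$ do not depend on $E$ or $\varepsilon$. Let $t$ be the least power of $2$ with $t\ge\varepsilon^{-2}$. Then $|E|=O(\varepsilon^{-6H/\log2})$, and so $\dim\Sigma'\le6H/\log2$. $\square$

## 4. Lower Bounds for the Dimension of the Solution Set

In this section $\kappa>1$, $R=\sqrt\kappa$ and $r=1/\sqrt\kappa$. We first extend prescribed directions to a pinched operator without any loss in $\kappa$.

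**Lemma 4.** *Let $e$ be a unit vector and $S=B(0,R-r)$. Let distinct points $z_w$ and unit vectors $\nu_w$ be indexed by a linearly ordered set. Suppose that $|z_w|+R|\nu_w-e|\le R-r$ for all $w$, and that*
$$B(z_w-r\nu_w,r)\subset B(z_{w'}-R\nu_{w'},R)\quad\text{whenever }w\prec w'.$$
*Then there is a $\kappa$-pinched, $\frac12$-Hölder unit vector field $\nu$ on $S$ with $\nu(z_w)=\nu_w$ for all $w$.*

**Proof.** Let $\mathcal F$ be the set of unit vector fields on $S$ such that, for any two points, (2) holds in at least one of the two orders. By (3), every $\nu\in\mathcal F$ satisfies
$$|\nu(z')-\nu(z)|^2\le2(R+r)|z'-z|.$$
Since $\mathcal F$ is closed under uniform limits, it is compact by the Arzelà–Ascoli theorem.

Every $\nu\in\mathcal F$ is $\kappa$-pinched. Indeed, if $z'\ne z$ and $\langle\nu(z),z'-z\rangle\ge0$, then $z'\notin B(z-R\nu(z),R)$. The reversed inclusion therefore fails, so (2) holds, and Lemma 1(iii) applies.

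By compactness, it suffices to find $\nu\in\mathcal F$ matching finitely many data $(z_i,\nu_i)$, $1\le i\le N$, listed in order. Put $\varrho=R-r$ and
$$C_0=\{-Re\},\qquad C_{N+1}=B(-re,\varrho),\qquad C_i=C_{N+1}\cap\bigcap_{k=i}^NB(z_k-R\nu_k,\varrho).$$
The hypotheses give $C_0\subset C_1\subset\dots\subset C_{N+1}$ and $z_i-r\nu_i\in C_i$.

We use the following standard fact. Let $C$ be a nonempty intersection of balls of radius $\varrho$, let $v$ be a unit vector, and let $c$ maximize $\langle v,\cdot\rangle$ on $C$. Then $C\subset B(c-\varrho v,\varrho)$. To see this, suppose that some $x\in C$ lies outside that ball. Choose $s$ with
$$0\le-\langle v,x-c\rangle<s<|x-c|^2/(2\varrho).$$
For $0<t<1$, the point $c+t(x-c)$ is within $\varrho-t(1-t)|x-c|^2/(2\varrho)$ of each centre. So $c+t(x-c)+tsv\in C$ for small $t$, which contradicts the choice of $c$.

Put $K_i=C_i+B(0,r)$. Define $K_t$ for $0\le t\le N+1$ by linear Minkowski interpolation between consecutive $K_i$. This family of convex bodies is increasing and continuous. For every $t$ and every unit vector $v$, there is a point $z$ with
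$$B(z-rv,r)\subset K_t\subset B(z-Rv,R).\tag{14}$$
This is clear for $t=0$, follows from the fact above for the other integers, and is preserved by Minkowski interpolation. The point $z$ is the unique maximizer of $\langle v,\cdot\rangle$ on $K_t$. Hence (14) holds for every $z\in\partial K_t$ and every outer unit normal $v$ at $z$.

The ball $S$ lies in $K_{N+1}$ and misses the interior of $K_0$. Each $z\in S$ therefore lies on some $\partial K_t$. Choose such a $t$ and let $\nu(z)$ be an outer unit normal there. For $z=z_i$ we may choose $t=i$ and $\nu(z_i)=\nu_i$, because $z_i\in K_i\subset B(z_i-R\nu_i,R)$. Since the bodies are nested, (14) shows that $\nu\in\mathcal F$. $\square$

The next lemma turns a finite configuration into a Cantor set of solutions.

**Lemma 5.** *For all $M,\eta>0$ there is $c=c(M,\eta,\kappa)>0$ with the following property. Let $N\ge2$. For $1\le i\le N$ and $1\le j\le p$, let $x_i,b_i^j\in\mathbb R^m$ and $h_i^j\in\mathbb R$ have norms at most $M$, with $\sum_jb_i^j=0$ and $\sum_jh_i^j=0$. Put*
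$$\omega^j(i,k)=h_k^j-h_i^j+\langle b_i^j,x_k-x_i\rangle.$$
*Suppose that $|x_k-x_i|\ge\varepsilon>0$ for $i\ne k$. Suppose also that for each $j$ there is a linear order $\prec_j$ on the indices such that $i\prec_jk$ implies*
$$-2R\,\omega^j(k,i)-2r\,\omega^j(i,k)\ge(1+\eta)\big(|x_k-x_i|^2+|b_k^j-b_i^j|^2\big).\tag{15}$$
*Then there are $p$ unit vector fields on a ball in $\mathbb R^{m+p-1}$, each $\kappa$-pinched and $\frac12$-Hölder, for which*
$$\dim\Sigma\ge\frac{\log N}{\log(1/(c\varepsilon))}.$$

**Proof.** Put $\rho=c\varepsilon$. Since $\varepsilon\le2M$, we have $\rho\le1/2$ for small $c$. For an infinite word $w=(i,v)$ with first letter $i$ and tail $v$, define
$$x_w=x_i+\rho x_v,\qquad b_w^j=b_i^j+\rho b_v^j,\qquad h_w^j=h_i^j-\rho\langle b_i^j,x_v\rangle+\rho^2h_v^j.$$
These recursions have unique bounded solutions, with bounds depending only on $M$. The sums of $b_w^j$ and of $h_w^j$ over $j$ still vanish.

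Define $\omega^j$ on words by the same formula as on letters. For $w=(i,v)$ and $w'=(k,v')$, expansion gives
$$\omega^j(w,w')=\omega^j(i,k)-\rho\langle b_k^j-b_i^j,x_{v'}\rangle+\rho\langle b_v^j,x_k-x_i\rangle+\rho^2\omega^j(v,v').\tag{16}$$

Suppose that $i\ne k$, and let $\Delta^2=|x_k-x_i|^2+|b_k^j-b_i^j|^2\ge\varepsilon^2$. Passing from $(i,k)$ to $(w,w')$ changes each side of (15) by $O(\rho\Delta+\rho^2)=O(c)\Delta^2$. The implied constants depend only on $M,\eta,\kappa$. If instead $i=k$, then by (16) both sides for $(w,w')$ are $\rho^2$ times those for $(v,v')$.

Fix $c$ small enough. Then (15) holds with $\eta/2$ in place of $\eta$ for all words $w\prec_jw'$, ordered lexicographically. We may also arrange that, if the longest common prefix of $w$ and $w'$ has length $l$, then
$$\tfrac12\varepsilon\rho^l\le|x_{w'}-x_w|\le4M\rho^l.\tag{17}$$
So $\{x_w\}$ is a self-similar set with disjoint pieces, of dimension $\log N/\log(1/\rho)$. For such words we also have
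$$|b^j_{w'}-b^j_w|+|h^j_{w'}-h^j_w|=O(\rho^l),\qquad|\omega^j(w,w')|=O(\rho^{2l}).\tag{18}$$

Let $e_1,\dots,e_p\in\mathbb R^{p-1}$ be unit vectors forming a regular simplex centred at $0$. Let $y_w\in\mathbb R^{p-1}$ be the unique point with $\langle e_j,y_w\rangle=h_w^j$ for all $j$. For $\delta>0$, put
$$z_w=(\delta x_w,\delta^2y_w),\qquad n_w^j=(\delta b_w^j,e_j),\qquad\nu_w^j=n_w^j/|n_w^j|.$$
Then $\langle n_w^j,z_{w'}-z_w\rangle=\delta^2\omega^j(w,w')$. By (17) and (18), uniformly in the words as $\delta\to0$,
$$|n_w^j|=1+O(\delta^2),\qquad|z_{w'}-z_w|^2=\delta^2|x_{w'}-x_w|^2\big(1+O(\delta^2)\big).$$
Also $|\nu_{w'}^j-\nu_w^j|\le\delta|b_{w'}^j-b_w^j|$, because projection onto the unit ball is nonexpansive.

By (17) and (18), the slack $\eta/2$ absorbs these errors when $\delta$ is small. Thus (3) holds for $(z_w,\nu^j_w)$ and $(z_{w'},\nu^j_{w'})$ whenever $w\prec_jw'$. For small $\delta$, Lemma 4 applies with $e=(0,e_j)$. It gives operators $A_j$ on $B(0,R-r)$ with $A_j(z_w)=\nu_w^j$.

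Finally, $\sum_j|n_w^j|A_j(z_w)=0$, so every $z_w$ is a solution. Projection onto $\mathbb R^m$ does not increase dimension, and the bound follows. $\square$

We can now determine $D_2(\kappa)$.

**Theorem 3.** *For every $\kappa>1$,*
$$D_2(\kappa)=\pi\Big/\arccos\frac{\kappa-1}{\kappa+1}.$$
*The supremum is approached by $\frac12$-Hölder unit vector fields on balls.*

**Proof.** By Theorem 1, only the lower bound remains. Fix $\beta\in(2\theta_\kappa/\pi,1)$ and put $\tau=\tan(\pi\beta/2)$. Then $(R-r)\tau/2=1+\eta$ for some $\eta>0$.

Consider the complex $L^2$ space on $(0,\infty)$ with the measure
$$\frac{\xi^{-1-\beta}\,d\xi}{2c_\beta\cos(\pi\beta/2)},$$
regarded as a real Hilbert space. For $0\le t\le1$, define
$$x_t(\xi)=e^{\mathrm i\xi t}-1,\qquad b_t=\mathrm i\,x_t,\qquad h_t=\tfrac\tau2t^\beta.$$
The curve $x_t$ is a screw line in the sense of [6]. By (4),
$$|x_t-x_s|^2=|b_t-b_s|^2=|t-s|^\beta.$$
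The real part of $b_s(\xi)\overline{x_t(\xi)}$ equals $\sin\xi(t-s)+\sin\xi s-\sin\xi t$. So (4) also gives
$$h_t-h_s+\langle b_s,x_t-x_s\rangle=\tfrac\tau2\operatorname{sgn}(t-s)\,|t-s|^\beta.$$

Take $t=1/N,2/N,\dots,1$. The corresponding vectors span a finite-dimensional real subspace. For the first component use $(b_t,h_t)$ with the natural order. For the second use $(-b_t,-h_t)$ with the reversed order. In both cases, each side of (15) equals $(R-r)\tau|t-s|^\beta$.

Lemma 5 applies with $\varepsilon=N^{-\beta/2}$, and with $M$ and $\eta$ independent of $N$. Hence
$$D_2(\kappa)\ge\frac{\log N}{\frac\beta2\log N+\log(1/c)}.$$
Let $N\to\infty$, and then let $\beta\downarrow2\theta_\kappa/\pi$. $\square$

For general $p$, an error-correcting code supplies the finite configuration.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $p\ge2$ and $\kappa\ge1$,*
$$c\,(p+\sqrt{p\kappa})\le D_p(\kappa)\le C\,(p+\sqrt{p\kappa}).$$

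**Proof.** The upper bound is Theorem 2.

Let $S$ be the standard simplex with vertices $a_1,\dots,a_p$. The operators $A_j(z)=z-a_j$ are $1$-pinched by Example 1(a), and $\Sigma=S$. So $D_p(\kappa)\ge p-1$, which settles the case $\kappa\le832^2p$.

Repeating a component does not change $\Sigma$. It therefore remains to prove $D_p(\kappa)\ge c\sqrt{p\kappa}$ when $p=2q$ is even and
$$k:=\big\lfloor\sqrt{\kappa/p}\,/208\big\rfloor\ge4.$$

**Step 1: comparing integers.** Let $m=2^k$. Identify $i\in\{0,\dots,m-1\}$ with its binary digits $i_1\dots i_k$. Using orthonormal vectors $f_s$ indexed by binary strings, put
$$\xi_i=k^{-1/2}\sum_{l=1}^kf_{i_1\dots i_l},\qquad\zeta_i=k^{1/2}\sum_{l:\,i_l=0}f_{i_1\dots i_{l-1}1}.$$
Then $|\xi_i|=1$, $|\zeta_i|\le k$ and $\langle\zeta_i,\xi_{i'}\rangle=\mathbf 1[i'>i]$.

**Step 2: a code.** In $\{0,\dots,m-1\}^q$, at most $2^qm^{q/4}\le m^{q/2}$ words lie at Hamming distance less than $q/4$ from a given word. The greedy Gilbert–Varshamov argument gives at least $m^{q/2}$ words at mutual distance at least $q/4$.

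Extend each such word $v$ to $(v_1,\dots,v_q,m-1-v_1,\dots,m-1-v_q)$, and call the resulting set $\mathcal C$. For distinct $w,w'\in\mathcal C$, at least $p/8$ coordinates satisfy $w'_l>w_l$.

Put $X_w=p^{-1/2}(\xi_{w_1},\dots,\xi_{w_p})$. Let $Y_w^j$ have $\sqrt p\,\zeta_{w_j}$ in slot $j$ and zero in the other slots, and put $B_w^j=Y_w^j-\frac1p\sum_lY_w^l$. Then $|X_w|=1$, $|B_w^j|\le2k\sqrt p$, $\sum_jB_w^j=0$, and
$$\langle B_w^j,X_{w'}\rangle=\mathbf 1[w'_j>w_j]-\tfrac1p\,\#\{l:w'_l>w_l\}.$$
Order $\mathcal C$ by the $j$-th coordinate, breaking ties arbitrarily, and call this order $\prec_j$. The last expression is always at most $1$. It vanishes for $w'=w$ and is at most $-1/8$ for $w'\prec_jw$.

**Step 3: many generations.** Let $\sigma=104/R$ and $g\ge1$. For $\mathbf w=(w^0,\dots,w^{g-1})\in\mathcal C^g$, define
$$x_{\mathbf w}=\sum_{l<g}2^{-l}X_{w^l},\qquad b_{\mathbf w}^j=\sigma\sum_{l<g}2^{-l}B_{w^l}^j,\qquad h_{\mathbf w}^j=0.$$
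Here the $l$-th summands lie in a copy of the space indexed by the prefix $(w^0,\dots,w^{l-1})$, and distinct copies are orthogonal. Since $\sigma|B_w^j|\le1$, all these vectors have norm at most $2$.

Let $\mathbf w\prec_j\mathbf w'$ lexicographically, with first difference in position $l$. Then
$$\omega^j(\mathbf w',\mathbf w)\le-\sigma4^{-l}/8,\qquad\omega^j(\mathbf w,\mathbf w')\le\sigma4^{-l},$$
$$|x_{\mathbf w'}-x_{\mathbf w}|^2+|b_{\mathbf w'}^j-b_{\mathbf w}^j|^2\le12\cdot4^{-l}.$$
Because $\kappa\ge16$, the left side of (15) is at least $\sigma(R/4-2r)4^{-l}\ge13\cdot4^{-l}$. So (15) holds with $\eta=1/12$.

The $|\mathcal C|^g$ points $x_{\mathbf w}$ are $\varepsilon_02^{-g}$-separated, where $\varepsilon_0>0$ does not depend on $g$. Apply Lemma 5 and let $g\to\infty$. This gives
$$D_p(\kappa)\ge\log_2|\mathcal C|\ge pk/4\ge c\sqrt{p\kappa}.\qquad\square$$

## 5. Application to the Uniqueness Problem for GSMWVVHIs

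For single-valued operators $T_j$, the GSMWVVHI of [1] asks for $z\in S$ such that $\max_j\Phi_j(z,y)\ge0$ for all $y\in S$, where
$$\Phi_j(z,y)=F_j(T_j(z),y-z)-\langle\Theta,y-z\rangle+\psi_j(z,y)-\psi_j(z,z)+g_j(y)-g_j(z)+P_j^\circ(z;y-z).$$

Suppose that $F_j$ is the inner product and $T_j$ is continuous. Suppose also that $\psi_j,g_j,P_j$ are $C^1$, with $\psi_j(z,\cdot)$ and $g_j$ convex. Then $\Phi_j(z,\cdot)$ is convex and vanishes at $z$, and its gradient there is
$$A_j(z)=T_j(z)-\Theta+\nabla_2\psi_j(z,z)+\nabla g_j(z)+\nabla P_j(z).$$
The solution set is therefore $\Sigma$. Theorems 1 and 2 bound its dimension whenever these $A_j$ are $\kappa$-pinched.

Conversely, the examples of Section 4 show how much is lost if the uniqueness hypothesis is weakened.

**Corollary 1.** *For every $D>0$ there is a GSMWVVHI with two components, on a ball in some $\mathbb R^n$, such that:*

*(i) all assumptions of [1, Theorem 5] hold, except that its hypothesis (i) is required only for $i=j$;*

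*(ii) $T_1$ and $T_2$ are single-valued and $\frac12$-Hölder;*

*(iii) the solution set has Hausdorff dimension greater than $D$.*

**Proof.** Choose $\kappa>1$ with $\pi/\theta_\kappa>D$, and take $T_j=A_j$ from Theorem 3 with $\dim\Sigma>D$. Let $F_j$ be the inner product, and let $\Theta,\psi_j,g_j,P_j$ vanish.

The compactness, continuity, convexity and suboddness assumptions are immediate. For $i=j$, hypothesis (i) of [1, Theorem 5] is strong pseudomonotonicity, which holds with $\alpha_F=1/(2\sqrt\kappa)$. Hypotheses (ii) and (iii) of that theorem hold with any positive $\alpha_\psi$ and $\alpha_P$. So the condition $\alpha_F>\alpha_\psi+\alpha_P$ can be met. $\square$

**Remark 2.** Suppose that $F_j$ is the inner product, $T_j$ is single-valued and continuous, and the other terms vanish. Hypothesis (i) of [1, Theorem 5] then says that $\langle T_j(z),y-z\rangle\ge0$ implies $\langle T_i(y),y-z\rangle\ge\alpha_F|y-z|^2$. Let $z$ be an interior point and let $y\to z$ along rays. We find that $\langle T_j(z),d\rangle\ge0$ implies $\langle T_i(z),d\rangle\ge0$. Hence $T_i(z)$ is a nonnegative multiple of $T_j(z)$. In this setting, the hypothesis that gives uniqueness also makes the problem scalar in the interior of $S$.

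## 6. Conclusions and Future Research Directions

Strong pseudomonotonicity of each component gives no bound on the dimension of the solution set in terms of the number of components. For continuous single-valued $\kappa$-pinched operators on compact convex sets, the best bound that is independent of the ambient dimension has order $p+\sqrt{p\kappa}$. For two components and $\kappa>1$, it is exactly $\pi/\arccos\frac{\kappa-1}{\kappa+1}$.

Several questions remain open. Our examples approach the supremum in spaces of growing dimension, and we have not determined the best bound in a fixed $\mathbb R^n$. The exact value of $D_p(\kappa)$ for $p\ge3$ is unknown to us. It would also be of interest to find the best bound for strongly pseudomonotone operators that are Hölder continuous with a given exponent greater than $1/2$.
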